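# Worst-Case Placement of Negative Links over Signed Networks: From the Spectral Gap to the Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much repulsion a consensus network withstands when negative links are placed so as to break it. Each node may be repelled with total weight $\beta$, and a fan-out bound $\Delta$ limits how much of the network a single node may repel. Let the positive network be fixed and strongly connected, with self-weights at least $1/2$. For time-varying placements, the critical weight is $1/T_p$ up to universal constants, where $T_p$ is the $L^p$ relaxation time and $p=\log_2(2+2\Delta)$. Without a fan-out bound this is the inverse mixing time, and for networks with cutoff the exact constant is $\ln 2$. Fixed weighted placements achieve the same order on reversible networks. On general networks they lose at most a logarithmic factor, and this loss occurs. For independent random interactions in a dynamical environment, with self-weights at least $3/4$, we bound the almost sure growth rate under adaptive placements from both sides. For identically distributed interactions and a fixed attention level, the bounds determine the critical weight up to a logarithmic factor.

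**Keywords.** Signed networks, Consensus dynamics, Link placement, Mixing times, Cutoff

## 1 Introduction

### 1.1 Motivation

Repeated averaging over a connected network leads to agreement. Antagonistic links can change this outcome, and two descriptions of them are in common use [1, 4]. Under state reversion, a node moves toward the opposite of an enemy's state [5]. Under relative-state reversion, also called the repelling rule, it moves away from that state. We consider the second rule, for which attraction and repulsion compete directly.

Much is known when the negative links are given. Critical weights for prescribed sign patterns are studied in [3, 4]. One negative edge in an undirected network is governed by an effective resistance [6], and one uncertain arc in a directed network by a gain margin [7]. Sufficient conditions for several attacked edges appear in [8]. For signed random networks in dynamical environments, Shi, Proutiere, Johansson, Baras and Johansson [1, 2] proved that agreement survives if the attention paid to enemies is small enough. The tolerance they guarantee is exponentially small in the number of nodes.

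At the end of [1], those authors ask how negative links should be placed to counteract the positive updates as much as possible. This raises three questions. Which property of the positive network determines its tolerance? What do the most damaging placements look like? Does it help to move the links over time? We answer these questions for budgets imposed node by node, as in resilient consensus [9].

### 1.2 Contribution

For a fixed, strongly connected positive network with self-weights at least $1/2$, we prove the following.

- **The fan-out selects a norm.** The critical weight for time-varying placements with fan-out $\Delta$ is of order $1/T_p$, where $p=\log_2(2+2\Delta)$ (Theorem 1). The constants depend neither on the network nor on $\Delta$. On undirected networks the answer moves from the spectral gap to the inverse mixing time as $\Delta$ grows.
- **Moving the links gains at most a logarithm.** Compared with fixed weighted placements, the gain is bounded on reversible networks. In general it is $O(\ln 2T_p)$, and this is attained for $\Delta=\infty$ (Theorem 2).
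- **Cutoff gives an exact threshold.** If the network has cutoff at time $T$ and $\Delta=\infty$, the critical weight is $(\ln2+o(1))/T$. On reversible networks this is achieved by a fixed placement in which all negative arcs leave just two nodes (Theorem 3).

We then turn to the random interactions of [1], with self-weights at least $3/4$ and weighted placements that may observe the current positive interactions. Theorem 4 gives almost sure bounds in dynamical environments. In the identically distributed case they leave a logarithmic gap, which we close when only the attentions are random (Corollary 1).

Our sufficient conditions are small-gain arguments, and the main work lies in the converses. Classical converse small-gain theorems such as [10] use perturbations with memory that fill a ball around zero. Negative links have no memory, have a prescribed sign and obey degree constraints. We use them to amplify all disagreement uniformly, and add a rank-one feedback that keeps regenerating a slowly mixing pattern.

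Several tools have known origins. Lemma 1 uses the slit-plane view of gain margins [11]. Lemma 2 follows the proof of the Marcinkiewicz interpolation theorem. Passing from averaged to ordinary mixing for reversible chains goes back to [12, 13], and our uses of the maximal inequality follow [14]. The distinction between fixed and moving links has an analogue for hitting times in [15]. The example in Theorem 2 combines random Cayley graphs [17] with the idea behind the Wiener–Pitt phenomenon.

### 1.3 Paper Organization

Section 2 defines the model. Sections 3 and 4 treat deterministic and random networks, respectively. Each gives its results first, followed by lemmas and proofs. Section 5 concludes.

### Graph Theory, Notations and Terminologies

The node set is $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. An arc $(j,i)$ means that $j$ influences $i$. A matrix is *stochastic* if it is nonnegative with unit row sums. We write $\mathbf 1_S$ for the indicator of $S\subseteq\mathcal V$, and $\mathbf 1=\mathbf 1_{\mathcal V}$.

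The disagreement of $x\in\mathbb R^n$ is $\mathcal H(x)=\max_ix_i-\min_ix_i$. It is a norm on $\mathcal X=\mathbb R^n/\mathbb R\mathbf 1$, and stochastic matrices do not increase it. Matrices with constant row sums act on $\mathcal X$, and vectors with zero sum are functionals on $\mathcal X$. The symbol $\equiv$ denotes equality in $\mathcal X$, or equality of actions on $\mathcal X$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 2 Network Dynamics and Node Updates

### 2.1 Positive Interactions

The positive interactions in slot $t=0,1,\dots$ are described by a stochastic matrix $W_t$. In [1], $W_t=I-\alpha B_tL_t$. Here $\alpha$ is the positive weight, $B_t\in\{0,1\}$ is the positive attention, and $L_t$ is the Laplacian of the positive arcs sampled from the environment.

### 2.2 Placement of Negative Links

A *placement* is a stochastic matrix $P$. For $j\ne i$, it puts a negative arc $(j,i)$ of weight $\beta P_{ij}$. The entry $P_{ii}$ is the unused part of node $i$'s budget. A placement is *unweighted* if its entries are $0$ or $1$, so that each node has at most one enemy. We allow a negative arc to run parallel to a positive one.

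### 2.3 Node Updates

With negative attention $D_t\in\{0,1\}$, the network state evolves by

$$
s(t+1)=W_ts(t)+\beta D_t(I-P_t)s(t). \tag{1}
$$

We say that *consensus* is reached if $\mathcal H(s(t))\to0$.

**Remark 1.** The relative-state-reversion model of [1], with at most $k$ enemies per node and negative weight $\beta_0$, has the form (1) with $\beta=k\beta_0$.

We use the following observation repeatedly:

$$
\mathcal H(y)\le\mathcal H(x)\quad\Longrightarrow\quad Px\equiv y\ \text{ for some placement }P. \tag{2}
$$

To see this, translate $y$ into $[\min x,\max x]^n$ and write each entry as a convex combination of the two extreme entries of $x$.

## 3 Deterministic Networks

### 3.1 Main Results

**A1.** For all $t$, $D_t=1$ and $W_t=W$, where $W$ is irreducible and $W_{ii}\ge1/2$ for all $i$.

Let $\pi$ be the stationary distribution of $W$, and put $\Pi=\mathbf 1\pi^T$. For $1\le\Delta\le\infty$, the placements with *fan-out* at most $\Delta$ form the set

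$$
\mathcal P_\Delta=\Big\{P:\ \sum_{i\ne j}\pi_iP_{ij}\le\Delta\pi_j\ \text{ for all }j\Big\}.
$$

If $W$ is doubly stochastic and $P$ is unweighted, this says that no node is the enemy of more than $\Delta$ nodes.

**Definition 1.** The critical weight $\beta_{\rm dyn}(\Delta)$ is the infimum of those $\beta$ for which consensus fails for some initial state and some sequence $\{P_t\}\subseteq\mathcal P_\Delta$. Restricting to constant sequences defines $\beta_{\rm fix}(\Delta)\ge\beta_{\rm dyn}(\Delta)$.

These are true thresholds. Since $\mathcal P_\Delta$ is convex and contains $I$, any update available at one weight is available at every larger weight.

A periodic sequence of placements is *destabilizing* if the product of the update matrices over a period has spectral radius greater than one on $\mathcal X$. In that case $\mathcal H(s(t))$ grows exponentially for all initial states outside a proper subspace.

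Let $\|\cdot\|_p$ denote the norm of $L^p(\pi)$ and the corresponding operator norm. Define

$$
T_p=\min\{t\ge1:\ \|W^t-\Pi\|_p\le1/2\},\qquad 2\le p\le\infty .
$$

If $v(t)=\max_a\|W^t(a,\cdot)-\pi\|_{\rm TV}$, then $\|W^t-\Pi\|_\infty=2v(t)$. Thus $T_\infty$ is the usual mixing time [19]. For reversible $W$, $T_2$ is comparable to the inverse spectral gap.

**Theorem 1.** *Assume A1. Let $1\le\Delta\le\infty$ and $p=\log_2(2+2\Delta)$.*

*(i) If $\beta<1/(9T_p)$, consensus is reached exponentially fast for every sequence in $\mathcal P_\Delta$.*

*(ii) If $\beta\ge C/T_p$, some periodic sequence in $\mathcal P_\Delta$ is destabilizing.*

*In particular, $1/9\le T_p\,\beta_{\rm dyn}(\Delta)\le C$.*

When the fan-out is an ordinary degree bound, one enemy per node is enough.

**Proposition 1.** *Assume A1. Suppose that $\Delta=\infty$, or that $W$ is doubly stochastic and $\Delta$ is an integer. Then $\beta_{\rm dyn}(\Delta)$ is unchanged, and Theorem 1(ii) remains true, if only unweighted placements are allowed.*

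Next we ask whether the links have to move.

**A2.** $W$ is reversible: $\pi_iW_{ij}=\pi_jW_{ji}$ for all $i,j$.

**Theorem 2.** *Assume A1, and let $\Delta,p$ be as in Theorem 1.*

*(i) If A2 holds, then $\beta_{\rm fix}(\Delta)\le C/T_p$.*

*(ii) In general, $\beta_{\rm fix}(\Delta)\le C\ln(2T_p)/T_p$.*

*(iii) For every large $n$, there is a doubly stochastic $W$ satisfying A1 with $T_\infty\ge cn\ln n$ and $\beta_{\rm fix}(\infty)\ge c/n$. Hence the logarithm in (ii) cannot be removed.*

When mixing is abrupt, the constant can be identified.

**A3.** A sequence of networks satisfying A1 has cutoff at times $T\to\infty$. That is, $v(\lfloor(1-\varepsilon)T\rfloor)\to1$ and $v(\lceil(1+\varepsilon)T\rceil)\to0$ for every $\varepsilon\in(0,1)$.

**Theorem 3.** *Assume A3. Then $T\beta_{\rm dyn}(\infty)\to\ln2$.*

*If A2 also holds, then $T\beta_{\rm fix}(\infty)\to\ln2$. More precisely, let $\beta=\ell/T$ with a fixed $\ell>\ln2$. Far enough along the sequence, there are nodes $a,a'$ and a set $S$ for which the following fixed unweighted placement is destabilizing: the nodes in $S$ are repelled by $a'$, and all others by $a$.*

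**Example.** Let $W=I-\alpha L$, where $L$ is the Laplacian of a $k$-regular expander. Fix $k\ge3$, $\alpha\le1/(2k)$ and a positive lower bound on the spectral gap. Then $T_p$ is of order $\min\{p,\ln n\}$. The upper bound follows from interpolation and the spectral gap, and the lower bound from testing $W^t-\Pi$ on the indicator of a ball of radius $t$. Both critical weights are therefore of order

$$
\frac1{\ln(2+\min\{\Delta,n\})}.
$$

So the tolerance of an expander is independent of its size exactly when the fan-out is bounded. On non-bipartite Ramanujan graphs, cutoff occurs after $\frac k{k-2}\log_{k-1}n$ moves of the walk [18]. There, both critical weights for $\Delta=\infty$ are asymptotic to $\alpha(k-2)\ln(k-1)\ln2/\ln n$.

### 3.2 Supporting Lemmas

Assume A1, and fix

$$
\delta=1/250,\qquad\theta_0=2^{-30},\qquad q=\max\{2,p/15\}.
$$

Then $2^{15q}\le\Delta/\theta_0$. Moreover,

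$$
T_p\le30T_q. \tag{3}
$$

This is trivial for $p=\infty$. Otherwise, Riesz–Thorin interpolation between $L^q$ and $L^\infty$ gives $\|W^{30T_q}-\Pi\|_p\le2\cdot2^{-30q/p}\le1/2$.

For nonempty $U\subseteq\mathcal V$, let $\pi_U$ be $\pi$ conditioned on $U$, and put $\nu_U=\pi_U-\pi$. Note that $|\nu_U^Tg|\le1$ for $g\in[0,1]^n$.

**Lemma 1.** *Let $A$ be an operator on $\mathcal X$, $g$ a vector, $\nu$ a functional, and $\kappa>0$. Suppose that $A-kg\nu^T$ has spectral radius at most one for every $k\in[0,\kappa]$. Put $F(\zeta)=\sum_{t\ge1}(\nu^TA^{t-1}g)\zeta^t$. Then*

$$
\kappa\,|\nu^TA^{t-1}g|\le4t\qquad(t\ge1), \tag{4}
$$

*and, for $0\le y\le x<1$,*

$$
0<1+\kappa F(x)\le\big(1+\kappa F(y)\big)\Big(\frac{(1+x)(1-y)}{(1-x)(1+y)}\Big)^2. \tag{5}
$$

*Proof.* For $|\zeta|<1$ and $0\le k\le\kappa$,

$$
0\ne\det\big(I-\zeta(A-kg\nu^T)\big)=\det(I-\zeta A)\,\big(1+kF(\zeta)\big).
$$

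Hence $1+\kappa F$ omits $(-\infty,0]$ on the unit disk. Its principal square root $h$ has positive real part, is real on $(-1,1)$, and satisfies $h(0)=1$. By the Herglotz representation,

$$
h(\zeta)=\int\frac{1+\omega\zeta}{1-\omega\zeta}\,dm(\omega)
$$

for a probability measure $m$ on the unit circle. The nonconstant Taylor coefficients of $h$ thus have modulus at most $2$. The $t$-th coefficient of $h^2$ has modulus at most $4+4(t-1)$, which proves (4).

The ratio of the Poisson kernels at $x$ and $y$ is largest at $\omega=1$. This bounds $h(x)/h(y)$ and proves (5). ∎

The next lemma shows that slow decay in $L^q$ is witnessed by two sets whose measures have a controlled ratio. This is how the exponent becomes a fan-out.

**Lemma 2.** *Let $A$ be stochastic, with $\pi^TA=\pi^T$ and $\|A-\Pi\|_q>1/2$. Then there are nonempty sets $S,U$ such that*

$$
\theta_0\pi(S)\le\Delta\pi(U),\qquad|\nu_U^TA\mathbf 1_S|\ge\delta .
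$$

*Proof.* If $\Delta=q=\infty$, some row $a$ of $A$ is at total variation distance more than $1/4$ from $\pi$. Take $U=\{a\}$ and a set $S$ attaining this distance.

Let $q<\infty$. Put $K=100$, $\eta=(\delta/K)^{q-1}$ and, entrywise, $e_S=(|(A-\Pi)\mathbf 1_S|-\delta)_+$. Suppose that $\pi^Te_S\le\eta\pi(S)$ for all $S$. For $f\ge0$ and $\lambda>0$, write

$$
f=\min\{f,\delta\lambda\}+\int_{\delta\lambda}^{K\lambda}\mathbf 1_{\{f>u\}}\,du+(f-K\lambda)_+ .
$$

Since $\delta(K+1)<1/2$, we obtain the entrywise bound

$$
|(A-\Pi)f|\le\frac\lambda2+\int_{\delta\lambda}^{K\lambda}e_{\{f>u\}}\,du+(A+\Pi)(f-K\lambda)_+ .
$$

Markov's inequality gives

$$
\pi\big(|(A-\Pi)f|>\lambda\big)\le\frac2\lambda\Big(\eta\,\pi^T(f-\delta\lambda)_++2\pi^T(f-K\lambda)_+\Big).
$$

Multiply by $q\lambda^{q-1}$ and integrate, using $\int_0^\infty q\lambda^{q-2}(x-a\lambda)_+\,d\lambda=x^qa^{1-q}/(q-1)$. The result is

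$$
\|(A-\Pi)f\|_q^q\le6K^{1-q}\|f\|_q^q .
$$

As $q\ge2$, we have $(6K^{1-q})^{1/q}\le\sqrt{600}/100<1/4$. Splitting a general vector into its positive and negative parts yields $\|A-\Pi\|_q<1/2$, a contradiction.

So some $S$ has $\pi^Te_S>\eta\pi(S)$. Since $e_S\le1$, there is a set $U$ with $\pi(U)>\eta\pi(S)/2$ on which $(A-\Pi)\mathbf 1_S$ has constant sign and modulus greater than $\delta$. Averaging over $U$ gives the second claim. The first follows from $2/\eta\le2^{15q}\le\Delta/\theta_0$. ∎

**Lemma 3.** *Let $\theta_0\pi(S)\le\Delta\pi(U)$, let $0\le\theta\le\theta_0$, and let $A',A''$ be stochastic matrices preserving $\pi$. At weight $\beta=2\mu$, there is $P\in\mathcal P_\Delta$ with*

$$
W+\beta(I-P)\equiv W+\mu I-\mu\theta\,(A'\mathbf 1_S)(\nu_U^TA'').
$$

*Proof.* Put $g=A'\mathbf 1_S\in[0,1]^n$ and $Q=\Pi+\theta g\nu_U^TA''$. Row $i$ of $Q$ is $(1-\theta g_i)\pi^T+\theta g_i\pi_U^TA''$, so $Q$ is stochastic. Since $\pi_U^TA''\le\pi^T/\pi(U)$ entrywise,

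$$
\pi^TQ\le\Big(1+\theta\frac{\pi(S)}{\pi(U)}\Big)\pi^T\le2\Delta\pi^T .
$$

Take $P=(I+Q)/2$ and use $\Pi\equiv0$. ∎

**Lemma 4.** *For $\mu>0$, let $\widehat W=(W+\mu I)/(1+\mu)$. Then $\|\widehat W^t-W^t\|_\infty\le2\mu\sqrt t$.*

*Proof.* Write $W=(I+Q)/2$ with $Q$ stochastic. Expand $W^j-W^{j+1}=\frac12(I-Q)W^j$ in powers of $Q$. Unimodality of the binomial coefficients gives

$$
\|W^j-W^{j+1}\|_\infty\le\max_k\binom jk2^{-j}\le(j+1)^{-1/2}.
$$

Hence $\|W^{t-j}-W^t\|_\infty\le2(\sqrt t-\sqrt{t-j})\le2j/\sqrt t$ for $0\le j\le t$ and $t\geq1$. Finally, $\widehat W^t=\mathbb EW^{t-J}$ for a binomial variable $J$ of mean at most $\mu t$. ∎

Under A2, Starr's maximal inequality ([16]; see also [14, Theorem 2.3]) states that $\|\sup_k|W^{2k}f|\|_r\le\frac r{r-1}\|f\|_r$ for $1<r<\infty$. Applying it to $f$ and $Wf$, and noting that the case $r=\infty$ is trivial, we get

$$
\Big\|\sup_{k\ge0}|W^kf|\Big\|_r\le4\|f\|_r,\qquad2\le r\le\infty. \tag{6}
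$$

**Lemma 5.** *Assume A2. Let $0<\sigma\le1$ and $R=\sigma((1+\sigma)I-W)^{-1}$. If $\|R-\Pi\|_q\le1/2$, then $T_q\le26/\sigma$.*

*Proof.* The eigenvalues of $W$ are nonnegative. The second largest, $\lambda$, satisfies $\sigma/(1+\sigma-\lambda)\le1/2$, so $\lambda\le1-\sigma$.

Put $t=\lceil12/\sigma\rceil$. We have $R^6=\mathbb EW^J$, where $J$ is a sum of six geometric variables and $\mathbb EJ=6/\sigma$. Thus $\mathbb P(J\le t)\ge1/2$.

Let $\pi^Tf=0$ and $f^*=\sup_{k\ge t}|W^kf|$. For $j\le t$ we have $|W^{2t}f|\le W^jf^*$. Consequently,

$$
\tfrac12|W^{2t}f|\le R^6f^*=(R-\Pi)^6f^*+\Pi f^* .
$$

By (6), $\|f^*\|_q\le4\|f\|_q$ and $\pi^Tf^*\le4\|W^tf\|_2\le4e^{-12}\|f\|_q$. Therefore

$$
\|W^{2t}f\|_q\le8(2^{-6}+e^{-12})\|f\|_q\le\tfrac14\|f\|_q .
$$

Since $\|I-\Pi\|_q\le2$, we conclude that $T_q\le2t\le26/\sigma$. ∎

### 3.3 Proofs of the Main Results

By (3), it suffices to prove the upper bounds in Theorems 1 and 2 with $T_q$ in place of $T_p$. In doing so, we may assume that $T_q$ exceeds any given universal constant. Indeed, Lemma 3 with $\theta=0$ and $\mu=2$ gives the fixed update $W+2I$. This is destabilizing because the eigenvalues of $W$ have nonnegative real parts.

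#### Proof of Theorem 1

(i) For $P\in\mathcal P_\Delta$ and finite $\Delta$, Jensen's inequality gives $\|P\|_p\le(1+\Delta)^{1/p}\le2$. For $\Delta=\infty$ we have $\|P\|_\infty=1$. By submultiplicativity, $\sum_{k\ge0}\|W^k-\Pi\|_p\le3T_p$.

Define $N(s)=\sum_{k\ge0}\|(W^k-\Pi)s\|_p$ and $x=(I-\Pi)s$. Then $\|x\|_p\le N(s)\le3T_p\|x\|_p$ and $N(Ws)=N(s)-\|x\|_p$. Since $(I-P)s=(I-P)x$,

$$
N\big(Ws+\beta(I-P)s\big)\le N(s)-(1-9\beta T_p)\|x\|_p .
$$

Thus $N(s(t))$ decays geometrically.

(ii) Let $L=\lfloor(T_q-1)/2\rfloor$, $\mu=42/L$, $\gamma=\mu/(1+\mu)$ and $\beta=2\mu$. We may assume $\mu\le1$. Apply Lemma 2 to $W^{2L}$, and put $g=\mathbf 1_S$, $\nu=\nu_U$ and $B=\widehat W^L$. By Lemma 4, for large $L$,

$$
|\nu^TB^2g|\ge\delta-4\mu\sqrt{2L}\ge\delta/2. \tag{7}
$$

Let $\theta\in[0,\theta_0]$. By Lemma 3, in slot $r=0,\dots,L-1$ of each period we can realize the update

$$
M_r=(1+\mu)\Big(\widehat W-\gamma\theta\,(\widehat W^{r+1}g)(\nu^T\widehat W^{L-r})\Big).
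$$

These operators satisfy $M_r\widehat W^r=(1+\mu)\widehat W^{r+1}(I-\gamma\theta g\nu^TB)$. By induction,

$$
M_{L-1}\cdots M_0=(1+\mu)^LB\,(I-\gamma\theta g\nu^TB)^L=(1+\mu)^L\big(B-k(\theta)(Bg)(\nu^TB)\big),
$$

where $k(\theta)=\gamma\theta\sum_{l<L}(1-\gamma\theta\,\nu^TBg)^l$.

We have $k(0)=0$. Since $|\nu^TBg|\le1$ and $\gamma L\ge21$, we also have $k(\theta_0)\ge1-(1-\gamma\theta_0)^L\ge\theta_0$. Hence $k(\theta)$ takes every value in $[0,\theta_0]$.

Suppose that no choice of $\theta$ is destabilizing. Apply (4) with $t=1$ and $\kappa=\theta_0$ to the operator $(1+\mu)^LB$, the vector $(1+\mu)^LBg$ and the functional $\nu^TB$. Together with (7), this gives

$$
(1+\mu)^L\le\frac8{\delta\theta_0}<2^{41}.
$$

But $(1+\mu)^L\ge2^{\mu L}=2^{42}$, a contradiction. ∎

#### Proof of Proposition 1

The polytope $\mathcal P_\Delta$ is defined by integer degree constraints on a bipartite graph. By total unimodularity its vertices are unweighted. Every product of updates is therefore a convex combination of products of unweighted updates of the same length.

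Suppose that all unweighted sequences reach consensus from all initial states. Then each has an initial segment whose product has norm at most $1/2$ on $\mathcal X$. By König's lemma, the shortest such segments have bounded length. So unweighted products decay uniformly and exponentially, and their convex combinations do too. This proves the first claim.

If a product $M$ has spectral radius greater than one, then $|\operatorname{tr}M^k|$ is unbounded in $k$. Some product of unweighted updates then has trace of modulus greater than $n$. Repeating it periodically is destabilizing. ∎

#### Proof of Theorem 2

Given $S,U$ as in Lemma 2, put $g=\mathbf 1_S$ and $\nu=\nu_U$. If no fixed placement is destabilizing at weight $2\mu$, then by Lemma 3, Lemma 1 applies with

$$
A=W+\mu I,\qquad\kappa=\mu\theta_0. \tag{8}
$$

(i) Let $\sigma=27/T_q\le1$. By Lemma 5, $\|R-\Pi\|_q>1/2$, so we can choose $S,U$ with $|\nu^TRg|\ge\delta$. Set $\mu=8\sigma/(\delta\theta_0)$, and suppose that Lemma 1 applies as in (8).

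For $x=(1+\mu+\sigma)^{-1}$ and $y=(1+2\mu)^{-1}$,

$$
F(x)=\frac{\nu^TRg}\sigma,\qquad F(y)=\nu^T\big((1+\mu)I-W\big)^{-1}g .
$$

The matrix $\mu((1+\mu)I-W)^{-1}$ is stochastic, so $\kappa|F(y)|\le\theta_0$. Also,

$$
\frac{(1+x)(1-y)}{(1-x)(1+y)}=\frac{2+\mu+\sigma}{2+2\mu}\cdot\frac{2\mu}{\mu+\sigma}\le2 .
$$

Now (5) gives $\kappa|F(x)|\le7$. This contradicts $\kappa|F(x)|\ge\mu\theta_0\delta/\sigma=8$.

(ii) Put $t=T_q-1$ and $\mu=3(\log_2t)/t$, and apply Lemma 2 to $W^t$. For large $t$, Lemma 4 gives

$$
|\nu^T(W+\mu I)^tg|\ge(1+\mu)^t\delta/2\ge t^3\delta/2 .
$$

Under (8), inequality (4) would imply $\mu\theta_0t^3\delta/2\le4(t+1)$, which is false for large $t$.

(iii) *Construction.* Let $\omega=e^{2\pi\mathrm i/n}$ and $k=\lceil40\ln n\rceil$. Choose $a_1,\dots,a_k\in\mathbb Z_n$ such that

$$
\phi_\xi:=\frac1k\sum_{l=1}^k\omega^{\xi a_l}\quad\text{satisfies}\quad|\phi_\xi|\le\tfrac12\quad\text{for all }\xi\ne0 .
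$$

Such a choice exists for large $n$. By Hoeffding's inequality for the real and imaginary parts, independent uniform choices fail with probability at most $4ne^{-k/18}<1$.

Let $W$ be the walk on $\mathbb Z_n$ that stays put with probability $1/2$, steps by $1$ with probability $(1-1/n)/2$, and jumps by each $a_l$ with probability $1/(2nk)$.

*Slow mixing.* Fix a small $\varepsilon>0$, and let $t=\lfloor\varepsilon nk\rfloor$ and $m=\lfloor2\varepsilon k\rfloor$. By the Markov and Chebyshev inequalities, with probability at least $1/2$ the walk makes at most $m$ jumps by time $t$ and its number of unit steps is within $\sqrt t$ of the mean. It then lies in a deterministic set of size at most $(2\sqrt t+1)\binom{k+m}m$. For a small enough universal $\varepsilon$,

$$
\binom{k+m}m\le\Big(\frac{e(1+2\varepsilon)}{2\varepsilon}\Big)^{2\varepsilon k}\le n^{1/4}.
$$

The set thus has size $o(n)$, and $T_\infty>t$.

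*Fixed placements.* The eigenvalues of $W$ are $\lambda_\xi=\frac12\big(1+(1-\frac1n)\omega^\xi+\frac1n\phi_\xi\big)$. Let $|z|\ge1$ and $w=2z-1$, so that $|w|\ge1$. For $\xi\ne0$,

$$
2|z-\lambda_\xi|\ge\max\Big\{\frac1{2n},\ |w-\omega^\xi|-\frac3{2n}\Big\}\ge\frac16\Big(\Big|\frac w{|w|}-\omega^\xi\Big|+\frac1n\Big).
$$

Summing over the equally spaced points $\omega^\xi$ gives $\sum_{\xi\ne0}|z-\lambda_\xi|^{-2}\le Cn^2$.

Let $G_z$ be the convolution operator with Fourier multiplier $(z-\lambda_\xi)^{-1}$ at $\xi\ne0$ and $0$ at $\xi=0$. The Cauchy–Schwarz inequality and Parseval's identity show that $\|G_z\|_\infty\le Cn$.

Suppose that $z$ is an eigenvalue of $W+\beta(I-P)$ on $\mathcal X$. A representative $x\neq0$ of the eigenvector with zero sum satisfies $x=\beta G_z(I-P)x$. Hence $1\le2C\beta n$, which proves $\beta_{\rm fix}(\infty)\ge c/n$. ∎

#### Proof of Theorem 3

Write $\beta=\ell/T$ with $\ell$ fixed. Let $\tau(k)$ be the norm of $W^k$ on $(\mathcal X,\mathcal H)$. It is submultiplicative, and $v(k)\le\tau(k)\le\min\{1,2v(k)\}$ [19]. Summing over blocks of length $\lceil(1+\varepsilon)T\rceil$, we obtain from A3 that

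$$
\frac1T\sum_{k\ge(1+\varepsilon)T}e^{2\ell k/T}\tau(k)\to0\qquad\text{for every }\varepsilon>0. \tag{9}
$$

In particular, all series below converge far enough along the sequence.

*Step 1: consensus for $\ell<\ln2$.* Define

$$
N(s)=\sum_{k\ge0}(1-\beta)^{-k-1}\mathcal H(W^ks),\qquad\Gamma=\sum_{k\ge0}(1-\beta)^{-k-1}\tau(k).
$$

Then $\mathcal H\le N\le\Gamma\mathcal H$ and $N(Ws)=(1-\beta)N(s)-\mathcal H(s)$. Also $N(Ps)\le\Gamma\mathcal H(s)$, so

$$
N(Ws+\beta s-\beta Ps)\le N(s)-(1-\beta\Gamma)\mathcal H(s).
$$

By (9), $\limsup\beta\Gamma\le e^\ell-1<1$. Hence every sequence of placements reaches consensus.

*Step 2: periodic placements for $\ell>\ln2$.* Let $\widehat W=(W+\beta I)/(1+\beta)$. By Lemma 4, $\widehat W$ also has cutoff at $T$, so it satisfies (9). Fix an integer $m\geq 3$ with $e^{\ell(m-2)/m}>2$, and put $L=\lfloor T/m\rfloor$.

The distance to $\pi$ from a given start is nonincreasing in time. So there are a node $a$, sets $A_k$ and a number $\eta=o(1)$ with

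$$
\widehat W^k(a,A_k)-\pi(A_k)\ge1-\eta\qquad(0\le k\le(m-1)L).
$$

For $u\in\mathbb Z$, let $S_u$ be the union of those $A_k$ for which $L$ divides $k+u+1$. This sequence is $L$-periodic, and $\pi(S_u)\le m\eta$. For $r\ge1$, put

$$
x(t)=\beta\sum_{k\ge0}(1+\beta)^kr^{t-1-k}(\widehat W^k-\Pi)\mathbf 1_{S_{t-1-k}} .
$$

Then $\pi^Tx(t)=0$, $x(t+L)=r^Lx(t)$, and

$$
x(t+1)\equiv(W+\beta I)x(t)+\beta r^t\mathbf 1_{S_t}. \tag{10}
$$

First take $r=1$. Choose $0\le j<L$ such that $L$ divides $t+j$. Then

$$
\mathcal H(x(t))\ge[\widehat W^jx(t)]_a=\beta\sum_{k\ge0}(1+\beta)^k\Big(\widehat W^{j+k}(a,S_{t-1-k})-\pi(S_{t-1-k})\Big).
$$

For $k<(m-2)L$ we have $A_{j+k}\subseteq S_{t-1-k}$, so the bracket is at least $1-(m+1)\eta$. Every bracket is at least $-m\eta$, and the terms with $k\ge2T$ contribute $o(1)$ by (9). Therefore, uniformly in $t$,

$$
\mathcal H(x(t))\ge e^{\ell(m-2)/m}-1-o(1)>1 .
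$$

By continuity and periodicity, some $r>1$ satisfies $\mathcal H(x(t))\ge r^t$ for all $t$. By (2), there are $L$-periodic placements with $P_tx(t)\equiv-r^t\mathbf 1_{S_t}$. Equation (10) now says that $x(t)$ solves (1) in $\mathcal X$. The product over a period thus has the eigenvalue $r^L>1$.

*Step 3: a fixed placement for $\ell>\ln2$ under A2.* Fix $\varepsilon>0$ with $e^{\ell(1-\varepsilon)}>2$, and let $t_1=\lfloor(1-\varepsilon)T\rfloor$. Choose a node $a$ and a set $A$ with $W^{t_1}(a,A)-\pi(A)\ge1-\eta$, where $\eta=o(1)$. Put

$$
S=\Big\{i:\ \sup_{k\ge0}W^k(i,A)\ge\tfrac12\Big\}.
$$

By (6) with $r=2$, we have $\pi(S)\le64\eta$. For $k\le t_1$, the Markov property gives $\frac12W^k(a,S^c)\le W^{t_1}(a,A^c)\le\eta$.

For $z\ge1$, define

$$
y_z=\beta\sum_{k\ge0}(z-\beta)^{-k-1}(W^k-\Pi)\mathbf 1_S .
$$

As in Step 2, $y_1(a)\ge e^{\ell(1-\varepsilon)}-1-o(1)>1$. Since $\pi^Ty_1=0$, some node $a'$ has $y_1(a')\le0$. As $y_z\to0$ when $z\to\infty$, there is $z>1$ with $y_z(a)-y_z(a')=1$.

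For the placement described in the theorem, $Py_z\equiv-\mathbf 1_S$. Hence

$$
\big(W+\beta(I-P)\big)y_z\equiv(W+\beta I)y_z+\beta\mathbf 1_S\equiv zy_z ,
$$

and the placement is destabilizing. ∎

## 4 Random Networks in Dynamical Environments

### 4.1 Main Results

In this section the fan-out is unrestricted.

**A4.** The matrices $W_t$ are independent, with diagonal entries at least $3/4$. The attentions $D_t$ are independent Bernoulli variables of mean $d\in(0,1]$, independent of $\{W_t\}$.

The law of $W_t$ may change arbitrarily with $t$, and arcs within a slot may be correlated. In the model of [1], the diagonal condition holds if $\alpha\le1/(4(n-1))$.

A placement rule is *adaptive* if $P_t$ is a function of $s(0)$, of $W_0,\dots,W_t$, of $D_0,\dots,D_{t-1}$, and of independent auxiliary randomness. It may thus observe the positive interactions of the current slot, but nothing later. Randomly sampled negative arcs are a special case.

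Put $\Phi(t,r)=W_{t-1}\cdots W_r$, with $\Phi(r,r)=I$, and

$$
\chi(t,r)=\max_{\mathcal H(x)\le1}\mathbb E\,\mathcal H(\Phi(t,r)x).
$$

Define the *halving times* by $t_0=0$ and $t_{k+1}=\min\{t>t_k:\chi(t,t_k)\le1/2\}$.

**A5.** All halving times are finite.

Let $m(t)=\max\{k:t_k\le t\}$, and let $\rho_-$ and $\rho_+$ be the lower and upper limits of $m(t)/t$.

**Theorem 4.** *Assume A4 and A5.*

*(i) For every adaptive rule and every initial state, almost surely*

$$
\limsup_{t\to\infty}\frac1t\ln\mathcal H(s(t))\le d\ln(1+4\beta)-\rho_-\ln2 .
$$

*(ii) There is an adaptive rule such that, for every nonconstant initial state, almost surely*

$$
\liminf_{t\to\infty}\frac1t\ln\mathcal H(s(t))\ge d\ln(1+\beta)-\rho_+\Big(6\ln\big(1+\tfrac1\beta\big)+\frac{25}d\Big).
$$

For identically distributed $W_t$, we have $\rho_\pm=1/t_1$. For fixed $d$, the almost sure critical weight then lies between constant multiples of $1/t_1$ and $\ln(2t_1)/t_1$. The logarithm can be avoided if slow patterns also survive in logarithmic mean.

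**A6.** There are an integer $L\ge1$ and deterministic vectors $f_k$ with $\mathcal H(f_k)=1$ such that $\mathbb E\ln\mathcal H\big(\Phi((k+2)L,kL)f_k\big)\ge-2$ for all $k\ge0$.

**Theorem 5.** *Assume A4 and A6, and let $\beta dL\ge4(1+\beta)$. There is an adaptive rule such that, for every nonconstant initial state, almost surely*

$$
\liminf_{t\to\infty}\frac1t\ln\mathcal H(s(t))\ge d\ln(1+\beta)-\frac7L-e^{-dL}.
$$

**Corollary 1.** *Assume A4 with $W_t=I+B_t(W-I)$, where the $B_t$ are independent Bernoulli variables of mean $b\in(0,1]$. Let $W$ be irreducible, with diagonal entries at least $3/4$ and mixing time $T$.*

*(i) If $\beta\le cb/(dT)$, every adaptive rule leads to consensus almost surely.*

*(ii) If $\beta\ge Cb/(dT)$ and $T$ is large enough in terms of $b$ and $d$, some adaptive rule gives $\mathcal H(s(t))\to\infty$ almost surely from every nonconstant state.*

### 4.2 Supporting Lemmas

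Put $\gamma=\beta/(1+\beta)$, $N(t)=\sum_{r<t}D_r$ and $z(t)=(1+\beta)^{-N(t)}s(t)$. Almost surely, $N(t)/t\to d$.

**Lemma 6.** *Assume A4. Then $\mathcal H(W_tx)\ge\mathcal H(x)/2$ for all $x$. Moreover, for any adaptively chosen vectors $w_t$ with $\mathcal H(w_t)\le\mathcal H(z(t))/2$, some adaptive rule realizes*

$$
z(t+1)\equiv W_tz(t)+\gamma D_tw_t. \tag{11}
$$

*Proof.* We have $I-W_t=(I-Q)/4$ with $Q$ stochastic. So $\mathcal H(x-W_tx)\le\mathcal H(x)/2$, which gives the first claim. By (2), we can choose $P_tz(t)\equiv z(t)-W_tz(t)-w_t$. Substituting into (1) gives (11). ∎

### 4.3 Proofs of the Main Results

We use throughout that (1) implies

$$
\mathcal H(s(t+1))\le(1+2\beta D_t)\,\mathcal H(s(t)). \tag{12}
$$

#### Proof of Theorem 4

(i) Condition on $\{D_t\}$ and on the auxiliary randomness. Suppose that $[t_k,t_{k+1})$ contains $j$ slots with $D_t=1$. By (1) and (12),

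$$
\mathcal H\big(s(t_{k+1})-\Phi(t_{k+1},t_k)s(t_k)\big)\le\big((1+2\beta)^j-1\big)\mathcal H(s(t_k)).
$$

Given the past at time $t_k$, the expectation of $\mathcal H(s(t_{k+1}))$ is therefore at most

$$
\big((1+2\beta)^j-\tfrac12\big)\mathcal H(s(t_k))\le\tfrac12(1+4\beta)^j\,\mathcal H(s(t_k)),
$$

where we used the convexity of $x\mapsto x^j$. Thus $2^k(1+4\beta)^{-N(t_k)}\mathcal H(s(t_k))$ is a nonnegative supermartingale, and it is almost surely bounded. Inequality (12) covers the intermediate times.

(ii) We use (11) in consecutive rounds. Consider a round starting at time $r$. Let $u\ge r$ be the first slot with $D_u=1$, and put $h=\mathcal H(z(u))$. By Lemma 6, $h\ge2^{-(u-r)}\mathcal H(z(r))$.

Let $t_k\le u+1<t_{k+1}$ and $e=t_{k+1}-1$. Then $\chi(e,u+1)\ge\chi(e,t_k)>1/2$. So some $f$ with $\mathcal H(f)\le1$ satisfies

$$
\mathbb P\big(\mathcal H(\Phi(e,u+1)f)\ge\tfrac14\big)\ge\tfrac13 .
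$$

We use $w_u=\pm hf/4$, and $w_t=0$ for the rest of the round. On the displayed event, the two possible values of $z(e)$ are at $\mathcal H$-distance at least $\gamma h/8$. Hence one sign gives $\mathcal H(z(e))\ge\gamma h/16$ with conditional probability at least $1/6$, and we choose that sign. The rule need not know $D_u$. It makes the corresponding choice in each waiting slot, and the choice has no effect when $D_t=0$.

End the round at $t_{k+1}$, or at the first time after $u$ with $\mathcal H(z(t))<\gamma h/16$ if that comes earlier. We have $\mathcal H(z(u+1))\ge h/4$. After that, $\mathcal H(z(t))$ is nonincreasing and at most halves in each slot. This has two consequences.

1. With conditional probability at least $1/6$, the round ends at a halving time.
2. During the round, $\ln\mathcal H(z(t))$ stays above its initial value minus $(u-r)\ln2+\ln(32/\gamma)$.

By the strong law for martingale differences, at most $(6+o(1))m(t)$ rounds begin by time $t$. The waiting times $u-r$ are independent geometric variables of mean less than $1/d$. Therefore, almost surely,

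$$
\liminf_{t\to\infty}\frac1t\ln\mathcal H(z(t))\ge-6\rho_+\Big(\frac{\ln2}d+\ln\frac{32}\gamma\Big).
$$

Since $6\ln64<25$, the claim follows. ∎

#### Proof of Theorem 5

We now build up the slow pattern gradually, and use a random amplitude to avoid cancellation. Let $\vartheta_0,\vartheta_1,\dots$ be independent auxiliary variables, uniform on $[0,1]$. For $t\ge kL$, put

$$
u_k(t)=\Phi(t,kL)z(kL),\qquad y_k(t)=\Phi(t,kL)f_k .
$$

Start with $a_k(kL)=0$. For $kL\le t<(k+1)L$, let $c_t=\mathcal H(u_k(t))/4$ if $a_k(t)\le\mathcal H(u_k(t))/2$, and $c_t=0$ otherwise. Set

$$
w_t=\vartheta_kc_t\,y_k(t+1),\qquad a_k(t+1)=a_k(t)+\gamma D_tc_t .
$$

By induction, $z(t)\equiv u_k(t)+\vartheta_ka_k(t)y_k(t)$. Whenever $c_t>0$, this gives $\mathcal H(z(t))\ge\mathcal H(u_k(t))/2\ge2\mathcal H(w_t)$, so Lemma 6 applies. Note that $a_k$ does not depend on $\vartheta_k$.

Let $N_k$ be the number of slots of this block with $D_t=1$, and put

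$$
X_k=\mathcal H\big(u_k((k+1)L)\big),\qquad Y_k=\mathcal H\big(y_k((k+2)L)\big),\qquad A_k=a_k((k+1)L).
$$

Since $\mathcal H(u_k(t))$ is nonincreasing, $A_k\ge X_k\min\{1/2,\gamma N_k/4\}$. Moreover,

$$
X_{k+1}=\mathcal H\big(u_k((k+2)L)+\vartheta_kA_k\,y_k((k+2)L)\big).
$$

Let $\vartheta_k^*$ be the smallest minimizer in $[0,1]$ of the right side as a function of $\vartheta_k$. By the triangle inequality,

$$
X_{k+1}\ge\tfrac12|\vartheta_k-\vartheta_k^*|\,A_kY_k .
$$

Put $\xi_k=-\ln|\vartheta_k-\vartheta_k^*|\ge0$. Given all $W_t$, all $D_t$ and $\vartheta_0,\dots,\vartheta_{k-1}$, the number $\vartheta_k^*$ is fixed. So, conditionally, $\mathbb P(\xi_k>x)\le2e^{-x}$, and $\xi_k$ has mean at most $1+\ln2$.

If $N_k=0$, Lemma 6 gives $X_{k+1}\ge2^{-L}X_k$. In all cases,

$$
\ln X_{k+1}-\ln X_k\ge\ln Y_k-\xi_k-\psi_k,\qquad
\psi_k=\begin{cases}\ln4,&N_k\ge2/\gamma,\\ \ln(8/\gamma),&1\le N_k<2/\gamma,\\ L\ln2,&N_k=0.\end{cases}
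$$

By assumption $2/\gamma\le dL/2$. The Chernoff bound therefore gives

$$
\mathbb E\psi_k\le\ln4+e^{-dL/8}\ln(dL/2)+Le^{-dL}\le\ln4+1+Le^{-dL}.
$$

The $\psi_k$ are independent and identically distributed. The variables $\ln Y_k$ are uniformly bounded, and they are independent along even $k$ and along odd $k$. Applying the strong law to these sequences, and its martingale version to $\xi_k$, we obtain

$$
\liminf_{k\to\infty}k^{-1}\ln X_k\ge-7-Le^{-dL}
$$

almost surely. Finally, $\mathcal H(z(kL))\ge X_k$, and (12) bounds $\mathcal H(s(t))$ from below in terms of its value at the next multiple of $L$. ∎

#### Proof of Corollary 1

Here $\Phi(r+t,r)=W^J$, where $J$ is binomial with parameters $t$ and $b$. Let $\tau$ be as in the proof of Theorem 3.

(i) We have $\tau(2T)\le1/4$. For $t=\lceil8T/b\rceil$, Chebyshev's inequality gives $\mathbb P(J<2T)\le1/4$. Hence $\chi(r+t,r)\le1/2$ and $\rho_-\ge b/(9T)$. Apply Theorem 4(i).

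(ii) Since $\tau(T-1)>1/4$, some $f$ has $\mathcal H(f)=1$ and $\mathcal H(W^{T-1}f)>1/4$. Take $L=\lfloor T/(8b)\rfloor$ and $t=2L$. The mean and variance of $J$ are at most $T/4$. Using $(x-a)_+\le x^2/(4a)$, we get $\mathbb E(J-T+1)_+\le1/4$. By Lemma 6,

$$
\mathbb E\ln\mathcal H(W^Jf)\ge-\ln4-\tfrac14\ln2>-2,
$$

so A6 holds. For large $T$ we have $e^{-dL}\le1/L$ and $17/(dL)\le1$. Theorem 5 then gives a positive growth rate for every $\beta\ge17/(dL)$. ∎

## 5 Conclusions

Under budgets imposed node by node, the tolerance of a consensus network to negative links is determined, up to universal constants, by a relaxation time of its positive part. The relevant norm is set by how much of the network a single enemy may reach. On reversible networks with cutoff and unrestricted fan-out, two fixed enemies are asymptotically as damaging as any time-varying placement.

We have not treated a budget on the total number of negative links, or fixed unweighted placements with finite fan-out. For general random interactions, we do not know whether the logarithmic gap in Theorem 4 is necessary, or how much is lost by a placement that cannot observe the network.
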